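# Verifiers That Do Not Trust the Timeline: The Exact Price of Forgery and Asymptotically Optimal Release Gates for Agents That Can Rewind

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

## Abstract

An anytime-valid release gate lets the evaluated party choose when to stop. Its guarantee fails if that party can restore an earlier state of the evaluation and play on. We determine what can be certified against such rewinds, assuming finitely many outcomes, a compact convex null, and fresh draws after every rewind.

If each rewind is caught with probability $1-s$, the valid level-$\alpha$ gates are exactly those backed by a test supermartingale that never falls below $s$ times its running maximum. Let $G(s)$ be the Kelly growth rate under this drawdown limit. Against $R$ unobserved rewinds, certifying a candidate with i.i.d. outcomes takes

$$(1+o(1))\inf_{0<s<1}\frac{\log(1/\alpha)+R\log(1/s)}{G(s)}$$

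cases as $R+\log(1/\alpha)\to\infty$. One gate, which we do not claim is efficiently computable, attains this for every fixed law outside the null, and no valid gate does better.

We also find the exact expected number of rewinds needed to give a finite trace any prescribed law. For a simple null it is a martingale Hardy norm of the likelihood ratio, minus one. For example, an agent that wins 49% of its cases can produce a 10,000-case trace distributed exactly like that of a 51% agent with fewer than ten rewinds on average. When the null has a least favourable law, we solve the drawdown problem explicitly. Gates that read only the outcome counts can lose an unbounded factor.

**Data and labels.** There are no experiments; every number evaluates a formula proved below. A result is labelled *adaptation* if it varies a known argument, and *new* if we know of no earlier statement. Logarithms are natural.

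## 1 Introduction

A release gate decides whether a changed AI agent may replace the current one. Hegde (2026) builds such a gate for agents that handle payment disputes. The environment writes each outcome into a hash-chained trace, a betting test reads the outcomes, and audits catch misconduct with some probability. That design gives no credit to what the agent reports. It does assume that the evaluation ran once, forwards.

The assumption is sound when the operator holds the simulator, as it does there. It fails when the party seeking approval runs the evaluation, or when the agent works in a sandbox with snapshots. Such a party can return to an earlier state and continue. Every event in the final trace is genuine, and the chain verifies unless its head was recorded outside the snapshot. Three familiar defences fall short.

1. **Anytime validity does not cover returning.** A betting test at level 0.05 can have error probability as large as 0.20 after one rewind, 0.65 after three and 0.92 after five (Proposition 3.1).
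2. **A rewind is stronger than a resubmission.** A union bound absorbs $R$ restarts from scratch at a cost of $\log(R+1)$ nats of evidence. The same number of rewinds can be worth about $R$ nats.
3. **A rewind is stronger than redoing one case.** Turning a 49% win rate into 51% over 10,000 cases takes about 408 retries by case-by-case rejection sampling. Fewer than ten rewinds suffice on average (Section 4).

We ask how much honest evidence is needed to outweigh rewinding, and how a gate should collect it.

**Contributions.** All results assume the model of Section 2.

- A characterisation of all gates that are valid when rewinds are audited: the gate must bet under a drawdown limit equal to the catch probability (Theorem 3.5).
- The exact price, in expected rewinds, of forging any law on traces of a given length, with a sampler that attains it (Theorem 4.1).
- A duality between forging and drawdown-limited betting (Theorem 5.3).
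- The main result: the optimal number of cases, to first order, for every i.i.d. honest candidate, under either a rewind budget or audits. The optimal gate does not need to know the candidate's law (Theorem 6.2).
- An explicit optimal bet for nulls with a least favourable law, such as win-rate nulls (Theorem 7.1), and a proof that optimal gates must in general read the order of the outcomes (Proposition 7.3).

## 2 Setting and notation

**Definition 2.1 (Trace).** Each case has an outcome in a finite set $\mathcal X$. A *trace* is a finite string of outcomes, and $\varnothing$ is the empty trace. We write $u\preceq v$ if $u$ is a prefix of $v$.

**Assumption 2.2 (Null).** The outcome laws available to a candidate that should not be promoted form a compact convex set $\mathcal P$, and

$$C:=\max_{x\in\mathcal X}\ \frac1{\max_{p\in\mathcal P}p(x)}<\infty .$$

For paired costs, the outcome is the candidate's saving in cap units. Money is counted in minor units, so $\mathcal X$ is a finite grid in $[-1,1]$ containing $-1$. If $\mathcal P$ consists of the laws with mean at most 0, then $C\le2$.

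**Definition 2.3 (Rewinding agent).** An *agent* holds a current trace, initially $\varnothing$, and has two moves.

- *Play:* choose $p\in\mathcal P$ and append an outcome whose conditional law, given everything so far, is $p$.
- *Rewind:* replace the current trace by any trace it has held before.

Its choices may use private randomness and its whole history, including abandoned branches. After $t$ moves its trace is $V_t$ and it has rewound $R_t$ times. If it stops, $V_\infty$ and $R_\infty$ are the final values. It is *bounded* if its number of moves is bounded.

**Definition 2.4 (Gate).** A *gate* is a set $\mathcal G$ of traces. It promotes as soon as the current trace lies in $\mathcal G$. Let $\alpha,s\in(0,1)$ and let $R\ge0$ be an integer.

- The gate is *$(R,\alpha)$-valid* if every agent that rewinds at most $R$ times visits $\mathcal G$ with probability at most $\alpha$.
- It is *$(s,\alpha)$-audit-valid* if $\mathbb E[s^{R_\zeta};\zeta<\infty]\le\alpha$ for every agent, where $\zeta$ is the time of the first visit to $\mathcal G$.

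The last expectation is the probability of promotion when each rewind is caught independently with probability $1-s$ and a caught agent is disqualified.

An honest candidate produces i.i.d. outcomes $X_1,X_2,\dots$ with a law $Q\notin\mathcal P$ and never rewinds. It is promoted after $\tau=\inf\{t:X_{1:t}\in\mathcal G\}$ cases. Throughout,

$$a=\log(1/\alpha),\qquad\theta=\log(1/s),\qquad K=\min_{p\in\mathcal P}\mathrm{KL}(Q\|p)>0 .$$

A *test supermartingale* is a function $E\ge0$ on traces with $E(\varnothing)=1$ and $\sum_xp(x)E(vx)\le E(v)$ for all $v$ and all $p\in\mathcal P$.

We use two standard facts. Ville's inequality says that a non-negative supermartingale started at 1 ever reaches $z$ with probability at most $1/z$ (Ville, 1939). The second is the first-order condition for a reverse information projection (see Grünwald et al., 2024). If $\nu$ is a law on a finite set and $\mu^*$ maximises $\sum_w\nu(w)\log\mu(w)$, with a finite value, over a convex set of non-negative vectors, then

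$$\sum_{w:\nu(w)>0}\mu(w)\frac{\nu(w)}{\mu^*(w)}\le1\quad\text{for every $\mu$ in the set.}\tag{1}$$

## 3 Verifier design: betting under a drawdown limit

We first measure what rewinds do to an unmodified betting test.

**Proposition 3.1 (Ville's inequality with rewinds).** *For a test supermartingale $E$ and an agent with at most $R$ rewinds,*

$$\mathbb P\big(\exists t:E(V_t)\ge1/\alpha\big)\le\alpha\sum_{k=0}^R\frac{a^k}{k!}.$$

*No smaller bound holds for all nulls and all $E$.* [adaptation; the same Poisson law governs the splitting method of Guyader et al., 2011]

*Proof.* The rewinds cut the moves into at most $R+1$ stretches. Let $B_k$ be the largest value of $E$ seen by the end of stretch $k$, with $B_0=1$. Along stretch $k$, $E$ is a non-negative supermartingale starting at most at $B_{k-1}$. By Ville's inequality, $\log(B_k/B_{k-1})$ is conditionally dominated by a unit exponential variable. So $\log B_{R+1}$ is stochastically dominated by a Gamma$(R+1,1)$ variable, whose tail at $a$ is the stated bound.

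For sharpness, let a loss have probability $q$. Let $E$ drop to 0 on a loss and grow by the factor $1/(1-q)$ otherwise. The agent undoes each loss. The number of losses before $E$ reaches $1/\alpha$ is negative binomial, and it converges to Poisson$(a)$ as $q\to0$. □

Raising the threshold therefore restores validity. To obtain the best gate, the bets must change too.

**Definition 3.2 (Drawdown limit).** $\mathcal D_s$ is the set of test supermartingales $\Phi$ with $\Phi(v)\ge s\,\Phi(u)$ whenever $u\preceq v$.

This class is closed under countable mixtures, and its members satisfy

$$-\theta\le\log\Phi(v)\le|v|\log C.\tag{2}$$

A function that meets all the conditions except that it starts below 1 can be put into $\mathcal D_s$ by adding a constant.

**Lemma 3.3 (Soundness).** *For $\Phi\in\mathcal D_s$ and any agent, $s^{R_t}\Phi(V_t)$ is bounded above by a non-negative supermartingale started at 1.* [new]

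*Proof.* Let $u$ be the destination of the latest rewind, and $B$ the largest value of $\Phi$ seen up to that rewind. Initially $u=\varnothing$ and $B=1$. Put

$$U_t=s^{R_t}\big(\Phi(V_t)+B-\Phi(u)\big)\ge s^{R_t}\Phi(V_t).$$

A play does not increase $U$ in conditional mean. A rewind changes it to $s^{R_t+1}B'$, where $B'$ is the updated maximum. It suffices to show that $sB'\le\Phi(V_t)+B-\Phi(u)$.

If $B'>B$, then $B'$ was attained at a prefix of $V_t$, so $sB'\le\Phi(V_t)$. If $B'=B$, then $u\preceq V_t$ gives $\Phi(V_t)+B-\Phi(u)\ge B-(1-s)\Phi(u)\ge sB$. □

**Lemma 3.4 (Value functions).** *Let $f\ge0$ be a bounded function on traces with $\mathbb E[s^{R_\infty}f(V_\infty)]\le1$ for every bounded agent. Then $f\le\Phi$ for some $\Phi\in\mathcal D_s$.* [adaptation of the conditional-probability construction in Ramdas et al., 2020]

*Proof.* Let $\Phi(v)$ be the supremum of $\mathbb E[s^{R_\infty}f(V_\infty)]$ over bounded agents that start at $v$, having held exactly the prefixes of $v$.

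Stopping at once gives $\Phi\ge f$. Playing $p$ and continuing nearly optimally gives $\Phi(v)\ge\sum_xp(x)\Phi(vx)$. Rewinding to $u\preceq v$ and continuing nearly optimally gives $\Phi(v)\ge s\Phi(u)$. Finally $\Phi(\varnothing)\le1$, and we add a constant if necessary. □

**Theorem 3.5 (All audit-valid gates).** *A gate $\mathcal G$ is $(s,\alpha)$-audit-valid if and only if $\mathcal G\subseteq\{\Phi\ge1/\alpha\}$ for some $\Phi\in\mathcal D_s$.* [new]

*Proof.* Given $\Phi$, optional stopping in Lemma 3.3 gives $\mathbb E[s^{R_\zeta};\zeta<\infty]\le\alpha$. Conversely, for an audit-valid gate, $f=\mathbf 1_{\mathcal G}/\alpha$ satisfies the hypothesis of Lemma 3.4. □

Members of $\mathcal D_s$ can be built from a gambler who may keep at most one unit of capital and withdraws the rest.

**Definition 3.6 (Capped bankroll).** A *capped bankroll* consists of a capital $\varphi(v)\in[0,1]$ and withdrawals $y(v)\ge0$ such that

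$$\sum_xp(x)\big(\varphi(vx)+y(vx)\big)\le\varphi(v)\qquad\text{for all $v$ and all $p\in\mathcal P$.}$$

In particular $y(vx)\le C$.

**Lemma 3.7 (From withdrawals to growth).** *For a capped bankroll, put $m(v)=\prod_{\varnothing\ne u\preceq v}(1+(1-s)y(u))$. Then some $\Phi\in\mathcal D_s$ has $\Phi\ge sm$. In particular, for every test supermartingale $E$, some $\Phi\in\mathcal D_s$ has $\Phi\ge sE^{1-s}$.* [adaptation of Grossman and Zhou, 1993]

*Proof.* Take $\Phi=m\,(s+(1-s)\varphi)$. It lies between $sm$ and $m$, and $m$ is non-decreasing along traces, so the drawdown limit holds. Also

$$\Phi(vx)\le m(v)\big(s+(1-s)(\varphi(vx)+y(vx))\big),$$

which gives the supermartingale inequality. Add a constant so that $\Phi(\varnothing)=1$.

For the last claim, let $E^*$ be the running maximum of $E$. Take $\varphi=E/E^*$ and $y(vx)=E^*(vx)/E^*(v)-1$. Then $\varphi(vx)+y(vx)=E(vx)/E^*(v)$, so this is a capped bankroll. Since $1+(1-s)y\ge(1+y)^{1-s}$, we have $m\ge(E^*)^{1-s}$. □

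## 4 The exact price of a forged trace

Let $\nu$ be any law on $\mathcal X^n$, $n\ge1$, and write $\nu(v)$ for the probability of the prefix $v$. An agent *forges* $\nu$ if it stops almost surely and $V_\infty\sim\nu$. No test of the final trace can distinguish it from an honest source of $\nu$. Let $c(\nu)$ be the infimum of $\mathbb ER_\infty$ over such agents.

In this section only, the null may depend on the current trace: there is a set $\mathcal P_v$ satisfying Assumption 2.2 for each $v$.

**Theorem 4.1 (Price of forgery).** *The infimum $c(\nu)$ is attained, and*

$$1+c(\nu)=\max_{(\varphi,y)}\ \mathbb E_\nu\sum_{t=1}^ny(X_{1:t}),\tag{3}$$

*where the maximum is over capped bankrolls. If the null is a single fully supported law $P$ on $\mathcal X^n$ and $L(v)=\nu(v)/P(v)$, then*

$$1+c(\nu)=\mathbb E_P\Big[\max_{0\le t<n}\ \max_{x\in\mathcal X}L(X_{1:t}\,x)\Big].\tag{4}$$

[new; for $n=1$, (4) is the optimality of rejection sampling, see Letac, 1975]

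The right side of (4) is the mean of the least predictable increasing majorant of the martingale $L$. This is its norm in the predictable Hardy space of Garsia (1973).

*Proof.* **Lower bound.** Fix a capped bankroll and a forger. Let $D_t$ be the sum of $y$ over all plays among the first $t$ moves, each evaluated at the trace that the play creates. A rewind raises $\varphi$ by at most 1, so $\varphi(V_t)+D_t-R_t$ is a supermartingale starting at most at 1. Hence $\mathbb ED_\infty\le1+\mathbb ER_\infty$. Every non-empty prefix of $V_\infty$ was created by a play, which gives "$\ge$" in (3).

**A covering problem.** A *run* starts at any trace of length below $n$ and plays null laws up to length $n$. Its *arrival vector* lists, for each non-empty trace, the probability that one of its plays creates that trace. The convex hull $\mathcal K$ of the arrival vectors is compact. Define $W$ by

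$$\frac1W=\max_{\bar A\in\mathcal K}\ \min_{v\ne\varnothing:\ \nu(v)>0}\frac{\bar A(v)}{\nu(v)}>0 .$$

Thus $W$ is the least total weight of a collection of runs whose combined arrival vector $A$ satisfies $A\ge\nu$.

By the minimax theorem there is $y\ge0$ with $\langle y,\nu\rangle=W$ and $\langle y,\bar A\rangle\le1$ on $\mathcal K$. Let $\varphi(v)$ be the largest expected sum of $y$ along a run from $v$, and put $\varphi=0$ from length $n$ on. Then $(\varphi,y)$ is a capped bankroll, so the maximum in (3) is at least $W$.

The runs in a cover may start at traces that were never reached. It remains to show that a real agent can nevertheless forge $\nu$ with at most $W-1$ expected rewinds.

**The forger.** Take an optimal cover. For $|v|<n$, let $F(v)$ be the weight that arrives at $v$ plus the weight that starts there. By convexity, $A(vx)=F(v)p_v(x)$ for some $p_v\in\mathcal P_v$. We have $F(\varnothing)\ge1$, and we set $A(\varnothing)=1$. Then

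$$\nu\le A\le F,\qquad\sum_{|v|<n}\big(F(v)-A(v)\big)=W-1 .$$

> **Algorithm 1** Visit$(v)$
>
> 1. If $\nu(v)=0$, fail. If $|v|=n$, output $v$ with probability $\nu(v)/A(v)$, and otherwise fail.
> 2. Play $p_v$, obtain $x$, and call Visit$(vx)$. If that call outputs a trace, output it.
> 3. Otherwise, with probability $\dfrac{F(v)-A(v)}{F(v)-\nu(v)}$, rewind to $v$ and go to step 2. With the remaining probability, fail.

Here $0/0=0$, and failing is not itself a move.

We claim that Visit$(v)$ outputs each $w\succeq v$ of length $n$ with probability $\nu(w)/A(v)$. This is clear at length $n$. Suppose it holds for the children of $v$. One pass through step 2 then outputs $w$ with probability $\nu(w)/F(v)$. Another pass follows with probability

$$\Big(1-\frac{\nu(v)}{F(v)}\Big)\frac{F(v)-A(v)}{F(v)-\nu(v)}=1-\frac{A(v)}{F(v)}.$$

The expected number of passes is therefore $F(v)/A(v)$, which proves the claim. So Visit$(\varnothing)$ forges $\nu$.

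By induction from the root, Visit$(v)$ is called at most $A(v)$ times in expectation. The expected number of rewinds to $v$ is thus at most $F(v)-A(v)$, and these sum to $W-1$. This proves (3).

**A single law.** Weighted collections of runs correspond to non-negative functions $\lambda=F/P$ that are non-decreasing along traces. The condition $A\ge\nu$ reads $\lambda(v)\ge\max_xL(vx)$, and the total weight is $\mathbb E_P\lambda(X_{1:n-1})$. The least admissible $\lambda$ is the running maximum in (4). □

**Corollary 4.2 (At most one nat per rewind).** *Under a single fully supported law $P$, every agent that forges $\nu$ has $\mathrm{KL}(\nu\|P)\le\mathbb ER_\infty$.* [new]

*Proof.* Let $\lambda_t=\max_{j\le t}\max_xL(X_{1:j}x)$ and $\lambda_{-1}=1$. Since $\lambda_{t-1}\ge L(X_{1:t})$,

$$\lambda_t-\lambda_{t-1}\ge L(X_{1:t})\log(\lambda_t/\lambda_{t-1}).$$

Take $P$-expectations and sum over $0\le t<n$. This gives $c(\nu)\ge\mathbb E_\nu\log\lambda_{n-1}\ge\mathrm{KL}(\nu\|P)$. □

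**Example.** Let $P$ win each case with probability $q<1/2$ and $\nu$ with probability $1-q$, independently across cases. Put $M=(1-q)/q$, and let $S_t$ be wins minus losses, so that $L=M^{S_t}$. Changing measure at the first passage to each level, (4) becomes

$$c(\nu)=(M-1)\Big(1+\mathbb E_\nu\max_{t<n}S_t\Big)\le(M-1)\Big(1+n(1-2q)+\frac q{1-2q}\Big).$$

The last term is the mean of $-\inf_tS_t$, which by time reversal bounds the mean gap between the maximum and the endpoint. At $q=0.49$ and $n=10{,}000$ the bound is below 9.21.

## 5 Forgery with luck

We return to a fixed $\mathcal P$. Forgers can be run one after another, so $c(Q^n)$ is subadditive. The *forgery rate* is

$$r^\star=\lim_n\frac{c(Q^n)}n=\inf_n\frac{c(Q^n)}n .$$

To break a gate, a cheater needs to succeed only with probability above $\alpha$. It can therefore replace some rewinds by luck.

**Definition 5.1 (Lucky forger).** A *lucky forger of length $b$* is an agent that almost surely stops at length $b$, together with a law $\tilde{\mathbb P}\ll\mathbb P$ on its histories under which $V_\infty\sim Q^b$. Its *rates* are

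$$\Big(\tilde{\mathbb E}R_\infty/b,\ \ \mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)/b\Big).$$

Let $\mathcal C$ be the closure of the set of pairs $(r,k)$ that dominate the rates of some lucky forger in both coordinates.

Concatenation adds lengths, rewinds and divergences, so $\mathcal C$ is convex. It contains $(r^\star,0)$. It also contains $(0,K)$: play the minimiser of $\mathrm{KL}(Q\|p)$ once and tilt the outcome to $Q$.

**Lemma 5.2 (Change of measure).** *Let $(r,k)\in\mathcal C$ and $\eta>0$. For each $n$ there is an agent with at most $n(r+\eta)$ rewinds such that, for every gate,*

$$Q(\tau\le n)\le e^{n(k+\eta)}\,\mathbb P(\text{the agent visits }\mathcal G)+o(1).$$

*The $o(1)$ term does not depend on the gate. For $(0,K)$ the agent needs no rewinds. For $(r^\star,0)$ the exponential factor can be replaced by 1.* [adaptation]

*Proof.* Take a lucky forger, of length $b$ say, with rates at most $(r+\eta/2,k+\eta/2)$. Run $\lceil n/b\rceil$ copies in succession. Under the product of the tilted laws, the final trace is i.i.d. with law $Q$.

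By the law of large numbers, with tilted probability tending to 1 there are at most $n(r+\eta)$ rewinds and the density of the tilt is at most $e^{n(k+\eta)}$. On this event the agent is unaffected if we halt it before it exceeds its budget, and it visits every prefix of its final trace. Changing measure on the event gives the inequality. For the two special points, use the forgers described above. □

The gate's side of the problem is the best expected log-wealth under the drawdown limit,

$$g_n(s)=\sup_{\Phi\in\mathcal D_s}\mathbb E_Q\log\Phi(X_{1:n}).$$

**Theorem 5.3 (Duality).** *The limit $G(s)=\lim_ng_n(s)/n$ exists, and*

$$G(s)=\inf_{(r,k)\in\mathcal C}\,(k+\theta r).\tag{5}$$

*Moreover $g_n(s)\ge nG(s)$ for every $n$, and for every $\varepsilon>0$,*

$$\sup_{\Phi\in\mathcal D_s}Q\Big(\max_{t\le n}\Phi(X_{1:t})\ge e^{n(G(s)+\varepsilon)}\Big)\longrightarrow0.\tag{6}$$

[new]

*Proof.* Write $\Gamma$ for the right side of (5).

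Fix $n$. Let $\mathcal M$ be the set of vectors $\mu(w)=\mathbb E[s^{R_\infty};V_\infty=w]$, $w\in\mathcal X^n$, over bounded agents that always stop at length $n$. It is convex because agents may randomise, and it contains a strictly positive vector. Let $\mu^*$ maximise $\sum_wQ^n(w)\log\mu(w)$ over its closure. Put $f=Q^n/\mu^*$ on the support of $Q^n$, and $f=0$ on all other traces.

By (1), $\mathbb E[s^{R_\infty}f(V_\infty)]\le1$ for the agents defining $\mathcal M$. The same holds for every bounded agent. Indeed, one that would stop at another length can instead rewind to $\varnothing$ and play $n$ cases, without lowering the expectation. Lemma 3.4 now gives

$$g_n(s)\ge\sum_wQ^n(w)\log\frac{Q^n(w)}{\mu^*(w)}.$$

Take an agent whose vector $\mu$ is close to $\mu^*$, and tilt it by

$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=s^{R_\infty}\frac{Q^n(V_\infty)}{\mu(V_\infty)}.$$

This is a lucky forger, and

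$$n\Gamma\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\theta\,\tilde{\mathbb E}R_\infty=\sum_wQ^n(w)\log\frac{Q^n(w)}{\mu(w)} .$$

Letting $\mu\to\mu^*$ gives $g_n(s)\ge n\Gamma$.

For the other direction, choose $(r,k)\in\mathcal C$ and $\eta>0$ with $k+\eta+\theta(r+\eta)<\Gamma+\varepsilon$. Apply Lemma 5.2 to the gate $\{\Phi\ge e^{n(\Gamma+\varepsilon)}\}$. By Lemma 3.3 and Ville's inequality, the agent visits this gate with probability at most $e^{\theta n(r+\eta)-n(\Gamma+\varepsilon)}$. This proves (6) with $\Gamma$ in place of $G(s)$. Together with (2), it gives $\limsup_ng_n(s)/n\le\Gamma$. □

**Corollary 5.4 (The two ends).** *$G$ is continuous on $(0,1)$, and*

$$\max\Big\{(1-s)K,\ \frac{r^\star}C\log\big(1+(1-s)C\big)\Big\}\le G(s)\le\min\{K,\ \theta r^\star\}.$$

*Hence $G(s)\to K$ as $s\to0$, $G(s)/\theta\to r^\star$ as $s\to1$, and $r^\star\ge K$.* [new]

*Proof.* By (5), $G$ is concave in $\theta$, hence continuous. The points $(0,K)$ and $(r^\star,0)$ give the upper bounds.

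Let $P^*$ attain $K$. By (1), the products of the ratios $Q(x)/P^*(x)$ form a test supermartingale, with growth rate $K$ under $Q$. Lemma 3.7 gives the first lower bound.

For the second, apply Lemma 3.7 to the optimal capped bankroll in (3). Use the inequality $\log(1+(1-s)y)\ge(y/C)\log(1+(1-s)C)$, valid for $0\le y\le C$. □

## 6 The optimal gate

**Proposition 6.1 (One bet for all candidates).** *For each $s$ there is $\Phi^s\in\mathcal D_s$ such that, for every $Q\notin\mathcal P$, $n^{-1}\log\Phi^s(X_{1:n})\to G(s)$ in probability.* [adaptation of the method of mixtures]

*Proof.* For each $n$ take a set $\mathcal N_n$ of laws on $\mathcal X$, of size polynomial in $n$, that approximates every law within total variation $n^{-2}$. For each $Q'\in\mathcal N_n$ take a member of $\mathcal D_s$ whose expected log-wealth at time $n$ under $Q'$ is within 1 of the optimum. Let $\Phi^s$ mix all of these, with weights $1/(n(n+1)|\mathcal N_n|)$.

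Given $Q$, some $Q'\in\mathcal N_n$ has $\mathrm{TV}(Q^n,Q'^n)\le1/n$. By (2), replacing $Q$ by $Q'$ changes every expected log-wealth at time $n$ by $O(1)$. So $Z_n=n^{-1}\log\Phi^s(X_{1:n})$ satisfies

$$\mathbb E_QZ_n\ge G(s)-O(n^{-1}\log n).$$

By (2) and (6), $\mathbb E_Q(Z_n-G(s))_+\to0$. Together these give $\mathbb E_Q|Z_n-G(s)|\to0$. □

Enumerate the rationals in $(0,1)$ as $s_1,s_2,\dots$, and define

$$\mathcal G_{R,\alpha}=\Big\{v:\ \Phi^{s_j}(v)\ge\frac{2^j}{\alpha\,s_j^{R}}\text{ for some }j\Big\},\qquad T(R,a)=\inf_{0<s<1}\frac{a+R\log(1/s)}{G(s)} .$$

The gate does not depend on $Q$, while $T$ does.

**Theorem 6.2 (Optimal number of cases).** *Fix $Q\notin\mathcal P$ and $\varepsilon\in(0,1)$, and let $R+a\to\infty$ in any manner.*

*(a) The gate $\mathcal G_{R,\alpha}$ is $(R,\alpha)$-valid, and $Q\big(\tau\le(1+\varepsilon)T(R,a)\big)\to1$.*

*(b) All $(R,\alpha)$-valid gates, even those designed for $Q$, satisfy $Q\big(\tau\le(1-\varepsilon)T(R,a)\big)\le\alpha+o(1)$.*

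*(c) We have*

$$\frac aK+\frac R{r^\star}\le T(R,a)\le\frac{(\sqrt a+\sqrt R)^2}K,$$

*and $T(R,a)\sim R/r^\star$ when $\alpha$ is fixed.*

*(d) For fixed $s$ and $\alpha\to0$, statements (a) and (b) hold for $(s,\alpha)$-audit-valid gates, with the gate $\{\Phi^s\ge1/\alpha\}$ and with $a/G(s)$ in place of $T$.* [new]

*Proof.* **Properties of $T$, and (c).** Corollary 5.4 gives $T(R,0)=R/r^\star$, $T(0,a)=a/K$ and the lower bound in (c). For the upper bound, use $G(s)\ge(1-s)K\ge K\theta/(1+\theta)$ and optimise over $\theta$.

The function $T$ is homogeneous of degree one. On the segment $R+a=1$ it is an infimum of affine functions, so it is concave and upper semicontinuous. Hence it is continuous on the closed segment, and it is positive there. This proves the last claim of (c).

For (a) and (b) we may pass to a subsequence along which $(R,a)/(R+a)$ converges to some $(r_0,a_0)$. Write $T_0=T(r_0,a_0)$, so that $T(R,a)\sim(R+a)T_0$.

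**(a)** By Lemma 3.3, an agent with at most $R$ rewinds meets the $j$th condition with probability at most $2^{-j}\alpha$. So the gate is valid.

By continuity of $G$, some $j$ has

$$\frac{a_0+r_0\log(1/s_j)}{G(s_j)}<(1+\varepsilon/2)T_0 .$$

For $n=\lfloor(1+\varepsilon)T(R,a)\rfloor$, the number $nG(s_j)$ then exceeds the logarithm of the $j$th threshold by a positive multiple of $n$, once $n$ is large. Proposition 6.1 finishes the proof.

**(b)** Let $n=\lfloor(1-\varepsilon)T(R,a)\rfloor$. Suppose first that $r_0,a_0>0$, and put $(r,k)=(r_0,a_0)/T_0$. By the definition of $T$, we have $k+\theta r\ge G(s)$ for all $s$.

We claim that $(r,k)\in\mathcal C$. Otherwise a linear functional is strictly smaller at $(r,k)$ than its infimum over the closed convex set $\mathcal C$. Its coefficients are non-negative, because $\mathcal C$ is closed upwards. Both are positive, because $\mathcal C$ meets both axes. This contradicts (5).

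For small $\eta$ and large $n$ we have $n(r+\eta)\le R$ and $n(k+\eta)\le(1-\varepsilon/2)a$. Lemma 5.2 and validity give

$$Q(\tau\le n)\le\alpha^{\varepsilon/2}+o(1)\to0 .$$

If $r_0=0$, then $T\sim a/K$, and the same argument works with the point $(0,K)$ and no rewinds. If $a_0=0$, then $T\sim R/r^\star$, and the point $(r^\star,0)$ gives $Q(\tau\le n)\le\alpha+o(1)$.

**(d)** Validity and power follow from Theorem 3.5 and Proposition 6.1. By Theorem 3.5, any audit-valid gate lies inside $\{\Phi\ge1/\alpha\}$ for some $\Phi\in\mathcal D_s$. So (6) gives the converse. □

*Remark 6.3 (Unknown budget).* Put

$$\hat R(v)=\sup_j\frac{\log\Phi^{s_j}(v)-\log(2^j/\alpha)}{\log(1/s_j)} .$$

By Lemma 3.3, every agent satisfies $R_t\ge\hat R(V_t)$ for all $t$, with probability at least $1-\alpha$. An operator can thus report that the candidate is either outside the null or was rewound at least $\hat R$ times. On an honest trace, $\hat R\ge(r^\star-\varepsilon)n$ with probability tending to 1, by Corollary 5.4 and Proposition 6.1.

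## 7 Explicit rates and bets

Let $P\in\mathcal P$ with $Q\ll P$. Put $\ell(x)=Q(x)/P(x)$, with $\ell(x)=0$ where $Q(x)=0$. Call $P$ *least favourable* if $\ell$ is stochastically at least as large under $P$ as under every $p\in\mathcal P$. This holds for a simple null, and for the null "the win probability is at most $q$". It need not hold for the bounded-mean null.

Let $L_t=\prod_{i\le t}\ell(X_i)$ and $M=\max_x\ell(x)$, and define

$$\sigma=\inf\{t:L_t>1\},\qquad\Lambda=L_\sigma\in(1,M],\qquad\pi=P(\sigma=\infty)=\mathbb E_Q[1-1/\Lambda].$$

Under $Q$, the time $\sigma$ has finite mean. The successive strict records of $L$ cut the trace into i.i.d. pieces, over which $L$ grows by factors $\Lambda_1,\Lambda_2,\dots$

**Theorem 7.1 (Kelly betting under a drawdown limit).** *Suppose $P$ is least favourable. Let $\kappa\in(1,M)$ be the solution of*

$$\mathbb E_Q\big(1/\kappa-1/\Lambda\big)_+=(1-s)\,\pi.\tag{7}$$

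*Then*

$$G(s)=\frac{\mathbb E_Q\log_+(\Lambda/\kappa)}{\mathbb E_Q\,\sigma}.\tag{8}$$

*This rate is attained by a member of $\mathcal D_s$ whose value at the $k$th record is $\prod_{i\le k}\max(1,\Lambda_i/\kappa)$.* [new]

*Proof.* The left side of (7) decreases continuously from $\pi$ at $\kappa=1$ to 0 at $\kappa=M$. The decrease is strict because $Q(\Lambda=M)>0$, so $\kappa$ exists and is unique. Put $f(z)=\max(1,z/\kappa)$ and $\gamma=\mathbb E_Q\log f(\Lambda)$. After a change of measure, (7) reads

$$\mathbb E_P[f(\Lambda);\sigma<\infty]+s\pi=1.\tag{9}$$

**A bet that attains (8).** For $z>1$ let $h(z)=f(z)$. For $0\le z\le1$, let $h(z)$ be the $P$-expected value of the following payoff: $f(zL_t)$ at the first $t$ with $zL_t>1$, and $s$ if there is no such $t$. Then $h\ge s$, $h(1)=1$ by (9), and

$$h(z)=\sum_xP(x)h(z\ell(x))\qquad(z\le1).$$

Let $S=\sup_{z\le1}h(z)$, which lies in $[1,M]$. For $z\le1$ we have $h(z\Lambda)\le f(\Lambda)+S-1$. Conditioning at $\sigma$ and using (9),

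$$h(z)=s\pi+\mathbb E_P[h(z\Lambda);\sigma<\infty]\le1+(1-\pi)(S-1).$$

Since $\pi>0$, this forces $S=1$.

Hence $h(z')\le h(z)$ whenever $z'<z$ and $z>1$. For $z'<z\le1$, condition at the first time that $zL_t>1$ to obtain the same inequality. So $h$ is non-decreasing.

For a trace $v$, let $m(v)$ be the product of $f(\Lambda_i)$ over its completed records, and let $z(v)$ be $L$ divided by its running maximum. Put $\Phi(v)=m(v)h(z(v))$. Whether or not $x$ sets a record,

$$\Phi(vx)=m(v)\,h(z(v)\ell(x)).$$

So $\Phi$ is a martingale under $P$. It is a supermartingale under every $p\in\mathcal P$, because $h$ is non-decreasing and $P$ is least favourable. Since $sm\le\Phi\le m$ and $m$ is non-decreasing, $\Phi\in\mathcal D_s$. Its growth rate is $\gamma/\mathbb E_Q\sigma$ by the renewal-reward theorem.

**No bet does better.** Let $\Phi\in\mathcal D_s$. Let $\Phi_k$ be its value at the time $\sigma_k$ of the $k$th record of $L$, with $\sigma_0=0$. Put

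$$m_k=\max_{i\le k}\Phi_i,\qquad z_k=\Phi_k/m_k,\qquad\Psi_k=\log m_k+\kappa(z_k-1).$$

Condition on the trace at $\sigma_k$, and write $Z=\Phi_{k+1}/m_k$. The wealth stays at least $sm_k$ from then on, so optional stopping under $P$ gives

$$\mathbb E_P[Z;\sigma<\infty]+s\pi\le z_k.\tag{10}$$

We have $\Psi_{k+1}=\log m_k+u(Z)$, where $u(z)=\kappa(z-1)$ for $z\le1$ and $u(z)=\log z$ for $z>1$. Because $\Lambda>1$, the function $z\mapsto\Lambda u(z)-\kappa z$ increases on $[0,1]$ and has its maximum at $f(\Lambda)$. Therefore

$$\mathbb E_Q\,u(Z)=\mathbb E_P[\Lambda u(Z);\sigma<\infty]\le\gamma+\kappa\,\mathbb E_P[Z-f(\Lambda);\sigma<\infty]\le\gamma+\kappa(z_k-1),$$

by (9) and (10). Thus $\mathbb E_Q\Psi_k\le k\gamma$, and so $\mathbb E_Q\log\Phi_k\le k\gamma+\kappa$.

The drawdown limit and (2) now give

$$g_n(s)\le k\gamma+\kappa+\theta+n\log C\cdot Q(\sigma_k<n).$$

Take $k=\lceil(1+\varepsilon)n/\mathbb E_Q\sigma\rceil$. The last probability tends to 0 by the law of large numbers. Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. □

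For a known $Q$ this gives a simple $(R,\alpha)$-valid gate. Add up $\log_+(\Lambda_i/\kappa)$ over the records of the likelihood ratio, and promote when the sum reaches $a+R\theta$.

**Corollary 7.2 (The forgery rate).** *If $P$ is least favourable, then*

$$r^\star=\frac{M\pi}{\mathbb E_Q\sigma}=M\exp\Big(-\sum_{k\ge1}\frac{1-\mathrm{TV}(P^k,Q^k)}k\Big),\qquad\frac{M-1}{\log M}\,K\le r^\star\le MK.\tag{11}$$

*For every null satisfying Assumption 2.2, $K\le r^\star\le CK$.* [new]

*Proof.* For $\Lambda>\kappa$, the ratio $\log(\Lambda/\kappa)/(1/\kappa-1/\Lambda)$ lies in $[\kappa,M]$. As $s\to1$ we have $\kappa\to M$. So (7), (8) and Corollary 5.4 give $r^\star=M\pi/\mathbb E_Q\sigma$.

For a random walk $S_k$ with first strict ascending ladder time $\sigma$, the Sparre Andersen identity states that

$$1-\mathbb E[z^\sigma;\sigma<\infty]=\exp\Big(-\sum_{k\ge1}\frac{z^k}k\mathbb P(S_k>0)\Big),\qquad0<z<1$$

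(Feller, 1971, Section XII.7). Steps equal to $-\infty$ are covered by taking limits coefficient by coefficient. Apply the identity to $\log L_k$ and let $z\to1$, under $Q$ after dividing by $1-z$. This gives

$$\pi=\exp\Big(-\sum_k\frac{P(L_k>1)}k\Big),\qquad\mathbb E_Q\sigma=\exp\Big(\sum_k\frac{Q(L_k\le1)}k\Big).$$

The second formula follows from $P(L_k>1)+Q(L_k\le1)=1-\mathrm{TV}(P^k,Q^k)$.

Letting $s\to0$ in (8) gives $K=\mathbb E_Q\log\Lambda/\mathbb E_Q\sigma$. The two bounds in (11) then follow from

$$\frac{1-1/M}{\log M}\le\frac{1-1/\Lambda}{\log\Lambda}\le1 .$$

For a general null, restrict the agent to the law $P^*$ that attains $K$. This can only raise the price of forgery. By (1), $\max_xQ(x)/P^*(x)\le C$. So (11), applied on the support of $P^*$, gives $r^\star\le CK$. □

**Examples.** A win rate $1-q$, tested against "at most $q$" with $q<1/2$, has $r^\star=(1-2q)^2/q$. A constant saving $d>0$, tested against the bounded-mean null, has a least favourable law on $\{-1,d\}$. Then $G(s)=\log(1+(1-s)d)$ and $r^\star=d$. So each rewind costs about $1/d$ honest cases, which extends the cap tax of Hegde (2026, Proposition 6.3).

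At fixed $\alpha$ and large $R$, the ordinary Kelly bet with the raised threshold of Proposition 3.1 needs about $R/K$ cases. For the bounded-mean null this is within a factor 2 of optimal. In general the loss is unbounded, and no other function of the outcome counts repairs it. This is so even though the counts are sufficient for i.i.d. data.

**Proposition 7.3 (Counts are not enough).** *For every $D$ there are a simple null and a law $Q$ on three outcomes with the following property. For fixed $\alpha$ and $R\to\infty$, all $(R,\alpha)$-valid gates that are closed under reordering of traces satisfy $Q(\tau\le DR/r^\star)\le\alpha+o(1)$.* [new]

*Proof.* Let $J\ge4$. On $\{0,1,*\}$ put $P(0)=1/2$ and $P(*)=J^{-3}$, and let

$$Q_1=\delta_1,\qquad Q_2=(1-J^{-2})P+J^{-2}\delta_*,\qquad Q=\tfrac12(Q_1+Q_2).$$

Case-by-case rejection gives $r^\star(Q_1)\le2$. By (11) and $\mathrm{KL}\le\chi^2$, we have $r^\star(Q_2)\le(J+1)/J\le2$. For $Q$ we have $M\ge J/2$, and $K\ge1/8$ by Pinsker's inequality. So $r^\star(Q)\to\infty$ as $J\to\infty$, by (11). Fix $J$ with $r^\star(Q)>3D$.

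Let $n=\lfloor R/3\rfloor$. The agent privately simulates $n$ outcomes from $Q$. If the gate would promote them at a time $t\le n$, it builds a trace with the same counts as the first $t$ outcomes, as follows.

Using exact forgers of a fixed large block length, it forges $j$ outcomes from $Q_1$ and then $j$ from $Q_2$. Here $j$ is $(t-n^{3/4})_+/2$, rounded down to a multiple of the block length. With probability tending to 1, the counts of the forged trace and of every simulated prefix are within $n^{2/3}$ of their means. Since $Q$ has full support, no forged count then exceeds its target. The agent appends the $O(n^{3/4})$ missing outcomes one at a time by rejection.

With probability tending to 1, all of this takes at most $3n\le R$ rewinds; otherwise the agent halts at its budget. The result is a reordering of a trace in the gate. Validity therefore gives $Q(\tau\le n)\le\alpha+o(1)$. □

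## 8 Limitations

- **Fresh draws.** Every play must follow a null law given all that the agent knows. An agent that replays the same case, and uses what it learned there to leave the null, is not covered.
- **A budget or an audit is needed.** With unlimited undetected rewinds every trace law can be forged, by Theorem 4.1. Remark 6.3 is then what can be reported.
- **Finite outcomes and i.i.d. candidates.** Validity and Theorem 4.1 are non-asymptotic. The optimality in Theorem 6.2 is to first order, for each fixed $Q$.
- **Computation.** The universal gate is a large mixture, and we give no efficient implementation. The gate of Theorem 7.1 is simple, but it needs a known $Q$ and a least favourable law.
- **The bounded-mean null.** Here $G$ is characterised by (5) and bounded in Corollary 5.4. We have no explicit formula for general $Q$.

## 9 Related work

**Anytime-valid inference.** Ramdas et al. (2020) show that admissible anytime-valid tests rely on non-negative martingales. Theorem 3.5 identifies the subclass that survives audited rewinds. The step from (1) to a growth-optimal bet follows Grünwald et al. (2024) and Larsson et al. (2025). The case $R=0$ of Theorem 6.2 is the known rate $\log(1/\alpha)/K$; see Agrawal and Ramdas (2025). Dawid et al. (2011) price the reporting of a running maximum, without play resuming from it.

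**Drawdown constraints.** Grossman and Zhou (1993) solved drawdown-limited investment in continuous time, and Cherny and Obłój (2013) generalised their solution. Klass and Nowicki (2005) showed that the Grossman–Zhou strategy need not be optimal in discrete time. Theorem 7.1 gives the discrete-time optimum when one may bet on every outcome. Its clipped likelihood ratio resembles the robust test of Huber (1965), applied here between records.

**Sampling with backtracking.** Backtracking samplers on trees go back to Sinclair and Jerrum (1989). Rege (2026) studies how different forms of access to an autoregressive generator affect post-training. Beirami et al. (2024) prove that best-of-$N$ selection moves a law by at most $\log N-(N-1)/N$ nats, and Corollary 4.2 is the counterpart for arbitrary rewinding. The intuition that a null path, cut at its maximum, looks like a path of the alternative comes from the decomposition of Williams (1974).

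**Rollback and release gates.** State-restoration attacks on interactive proofs were introduced by Ben-Sasson et al. (2016), who count queries rather than rewinds. McCloskey and Michaillat (2020) correct critical values for repeated experiments. Hegde (2026) treats resubmission by error spending and misconduct by a catch probability, and that audit model suggested ours. Singh (2026) studies adversaries that time their behaviour around certification, and Cho and Sun (2026) give always-valid release rules for generate-and-verify loops. We know of no earlier optimal test, or exact forgery cost, for a source that can return to arbitrary earlier states.
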